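# Thresholds for efficiency and for finiteness of the stability radius of a multicriteria Boolean problem with Gaussian criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear criteria with independent standard Gaussian coefficients are added one by one to a Boolean problem with an arbitrary feasible set. We estimate the number of criteria at which a given solution becomes efficient, and the number at which all solutions do, so that the stability radius becomes infinite in all Hölder norms. Let $w$ be the Gaussian width of the corresponding set of normalized differences of solutions. In both cases the mean lies between $(1-o(1))w^2/(2\ln 2)$ and $(2+o(1))w^2$ as $w\to\infty$, and the fluctuations are $O(w+1)$. For a single solution, neither the two constants nor the order of the fluctuations can be improved. For the complete assignment, travelling salesman and spanning tree problems of order $N\to\infty$, the share of efficient solutions jumps from 0 to 1 at $(1+o(1))N\ln N$ criteria, and the radius becomes infinite at $(2+o(1))N\log_2N$ criteria. The general estimates hold for the capacity of a Gaussian perceptron with any finite set of unit weight vectors.

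**Mathematics subject classification:** 90C09, 90C29, 90C31, 60D05, 60G15.

**Keywords and phrases:** multicriteria Boolean problem, stability radius, trivial problem, sharp threshold, Gaussian width, perceptron.

## 1 Introduction

Each new criterion gives every solution one more chance to be efficient. With enough criteria the Pareto principle rejects nothing, and the problem is called trivial. The quantitative theory of stability (see e.g. [1–3]) sets this case aside. In particular, Emelichev, Kuzmin and Mychkov [3] bound the stability radius of a non-trivial Boolean problem from both sides in arbitrary Hölder norms, while the radius of a trivial problem is infinite. We ask how many criteria separate the two cases, and how this number depends on the feasible set, when the coefficients are independent and Gaussian.

Probabilistic studies of such problems mostly keep the number of criteria fixed. For one criterion the stability radius is estimated in [4], and for a constant number of criteria the size of the Pareto set is estimated in [5, 6]. A growing number of criteria has been treated for independent points: a given one of $N$ such points becomes efficient at about $\ln N$ criteria [7]. The solutions of a combinatorial problem share variables, so their values are far from independent.

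For the Euclidean norm, the max–min expression in the bounds of [3] is the margin of a perceptron whose weight vectors are the normalized differences of solutions. Our question is therefore about the capacity of a perceptron with an arbitrary set of weights. The capacity is classical for the whole sphere [8]. Gordon's method [9] bounds it from above for every set, and converses to bounds of this type are known for convex cones (see e.g. [10]). For the weights $\{-1,1\}^n$, the value $0.833\ldots n$ was obtained in [11, 12] subject to numerical conditions, and sharpness of the threshold was proved in [14, 15], following [13]. For general sets, concentration of the margin is studied in [16].

We prove that the mean capacity of every finite set of unit vectors of Gaussian width $w$ lies asymptotically between $w^2/(2\ln2)$ and $2w^2$ (Theorems 1 and 3). We also prove that the capacity obeys a Bernstein inequality, with variance at most a constant times its mean (Theorem 2). No convexity, symmetry or product structure is assumed, and all three estimates are attainable. Theorem 4 estimates the max–min expression itself in all Hölder norms. In Section 5 we derive exact thresholds for three classical problems.

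Theorem 1 is a short application of inequalities of Gordon and Neeman. The main new results are Theorems 2 and 3, and we know of no earlier versions of them for general sets. We do not determine the order of the stability radius in the range where it is finite.

## 2 Problem statement and basic definitions

Let $X\subseteq\{0,1\}^n$, $|X|\ge2$, and let $C$ be an $m\times n$ matrix with rows $C_i$, $i\in N_m=\{1,\dots,m\}$. A solution $y\in X$ dominates $x\in X$ if $Cy\le Cx$ and $Cy\ne Cx$. The undominated solutions are called efficient, and they form the Pareto set $P^m(C)$. The problem is *trivial* if $P^m(C)=X$.

For $p,q\in[1,\infty]$ put $\|C\|_{pq}=\|(\|C_1\|_p,\dots,\|C_m\|_p)\|_q$, and let $1/p+1/p'=1$. The *distance to efficiency* of a solution $x$ is
$$r^m(x,p,q)=\inf\{\|C'\|_{pq}: x\in P^m(C+C')\}.$$
The stability radius of [3] is the level of perturbations below which no new efficient solution appears, that is,
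$$\rho^m(p,q)=\min\{r^m(x,p,q): x\in X\setminus P^m(C)\},\qquad \min\emptyset=\infty .$$
Write $t_+=\max\{t,0\}$, $t_-=(-t)_+$, and put
$$\mu^m(x,p)=\max_{y\in X\setminus\{x\}}\ \min_{i\in N_m}\frac{(C_i(x-y))_+}{\|x-y\|_{p'}} .$$
The argument of [3, Theorem 1] gives
$$\mu^m(x,p)\le r^m(x,p,q)\le n^{1/p}m^{1/q}\mu^m(x,\infty). \tag{1}$$
Indeed, the left inequality follows from Hölder's inequality. For the right one, take any $\delta>\mu^m(x,\infty)$ and add $\delta(1-2x_j)$ to all entries of column $j$, for every $j$. This lowers each $C_i(x-y)$ by $\delta\|x-y\|_1$ and makes $x$ efficient. Thus the radius is finite exactly for non-trivial problems.

**From now on $C_1,C_2,\dots$ are independent standard Gaussian rows in $\mathbf R^n$**, and $C$ consists of the first $m$ of them. The letter $g$ denotes one more independent row of this kind.

For a finite non-empty set $T$ of unit vectors in $\mathbf R^n$, define
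$$w(T)=\mathbb E\max_{z\in T}gz,\qquad T_m=\{z\in T: C_iz>0\ \text{ for all } i\in N_m\},$$
$$\nu(T)=\min\{m\ge0: T_m=\emptyset\}.$$
Here $T_0=T$, and we put $\nu(\emptyset)=0$. The number $w(T)\ge0$ is the *Gaussian width* of $T$. We call $\nu(T)$ the *critical number of criteria*; the number $\nu(T)-1$ is the capacity of the perceptron with weights $T$.

The Boolean problem gives the sets
$$T(x)=\Big\{\frac{x-y}{\|x-y\|_2}: y\in X\setminus\{x\}\Big\},\qquad T(X)=\bigcup_{x\in X}T(x).$$
We denote their widths by $w(x)$, $w(X)$ and their critical numbers by $\nu(x)$, $\nu(X)$. Almost surely no criterion takes equal values at two solutions. Hence
$$x\in P^m(C)\iff m\ge\nu(x),\qquad\quad \rho^m(p,q)=\infty\iff m\ge\nu(X). \tag{2}$$

Call $T$ *acute* if $\langle z,z'\rangle\ge0$ for all $z,z'\in T$. Every set $T(x)$ is acute, because $(x_j-y_j)(x_j-y'_j)\ge0$ for Boolean vectors. The set $T(X)$ is symmetric about the origin and is never acute.

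Let $\gamma$ be the standard Gaussian measure on $\mathbf R^m$, let $\Phi$ be the standard normal distribution function, and put $a=\sqrt{2\ln2}$. Then
$$e^{-(t+a)^2/2}\le\Phi(-t)\le e^{-t^2/2},\qquad t\ge0. \tag{3}$$
The right inequality is standard. The left one is an equality at $t=0$, and follows for $t>0$ from the bound $\Phi'(t)/\Phi(-t)\le t+1$.

We use four known results.

**(A) Concentration and Sudakov's inequality** (see [19]). A 1-Lipschitz function $f$ of a standard Gaussian vector satisfies $\operatorname{Var}f\le1$ and $\Pr(f\le\mathbb Ef-t)\le e^{-t^2/2}$ for $t\ge0$. If $T$ contains $J$ points at mutual distances at least $\delta$, then $\ln J\le Kw(T)^2/\delta^2$, where $K$ is an absolute constant.

**(B) Gordon's inequality** [20]. Let $(U_{zb})$ and $(V_{zb})$ be finite centred Gaussian arrays. Suppose that $\mathbb E(U_{zb}-U_{z'b'})^2\le\mathbb E(V_{zb}-V_{z'b'})^2$ for all indices, with equality when $z=z'$. Then
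$$\mathbb E\min_z\max_bU_{zb}\ge\mathbb E\min_z\max_bV_{zb}.$$

**(C) Neeman's inequality** [17]. Let $\xi_1,\dots,\xi_k$ be jointly Gaussian standard vectors in $\mathbf R^m$ with $\operatorname{Cov}(\xi_i,\xi_j)=M_{ij}I$ and all $M_{ij}\ge0$. Among Borel sets $A_1,\dots,A_k$ of prescribed Gaussian measures, parallel half-spaces maximize $\Pr(\xi_i\in A_i\text{ for all }i)$.

We apply (C) to the vectors $Cz$, $z\in T$, and pass to complements. In view of (3), if $T$ is acute, $t_z\ge0$ and $\gamma(A_z)\ge e^{-t_z^2/2}$, then
$$\Pr(Cz\in A_z\text{ for some }z\in T)\ge\Pr(gz>t_z\text{ for some }z\in T). \tag{4}$$

**(D) Talagrand's positivity principle**, in the form given by Panchenko [18, Theorem 1]. For every $\varepsilon>0$ there is a number $V=V(\varepsilon)$ with the following property. On the unit sphere of any dimension there is a random function $\eta$, a mixture of centred Gaussian processes of variance at most $V$, such that for every probability measure $\pi$ on the sphere
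$$\mathbb E\,(\pi_\eta\otimes\pi_\eta)\{(z,z'):\langle z,z'\rangle\le-\varepsilon\}\le\varepsilon .$$
Here $\pi_\eta$ is the probability measure proportional to $e^{\eta}\pi$. The law of $\eta$ does not depend on $\pi$.

## 3 Estimates of the critical number of criteria

Throughout this section $T$ is a finite non-empty set of unit vectors, $w=w(T)$, $\nu=\nu(T)$ and $\bar\nu=\mathbb E\nu$. Distances are Euclidean.

**Theorem 1.** *For every $T$ we have $\bar\nu\le2(w+3)^2$. If $T$ is acute, then also $\bar\nu\ge w^2/(2\ln2)$.*

*Proof.* Put $d_m(T)=\min_{z\in T}\operatorname{dist}(Cz,\mathbf R^m_+)$. For $v\in\mathbf R^m$,
$$\operatorname{dist}(v,\mathbf R^m_+)=\max\{\langle b,v\rangle: b\le0,\ \|b\|_2\le1\}.$$
For such $b$, let $U_{zb}=\langle b,Cz\rangle$ and $V_{zb}=\langle b,\xi\rangle+gz$, where $\xi$ is a standard Gaussian vector in $\mathbf R^m$ independent of $g$. We have
$$\mathbb E(U_{zb}-U_{z'b'})^2=\|b-b'\|_2^2+\langle b,b'\rangle\|z-z'\|_2^2 .$$
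So (B) applies to any finite set of vectors $b$. Passing to the limit gives
$$\mathbb E\,d_m(T)\ge\mathbb E\operatorname{dist}(\xi,\mathbf R^m_+)-w\ge\sqrt{m/2}-1-w,$$
since $\operatorname{dist}(\xi,\mathbf R^m_+)$ has second moment $m/2$ and variance at most 1. The function $d_m(T)$ is 1-Lipschitz in $C$, so by (A)
$$\Pr\big(d_m(T)\le\sqrt{m/2}-w-1-t\big)\le e^{-t^2/2},\qquad t\ge0. \tag{5}$$
If $\nu>m$, then $d_m(T)=0$. Therefore
$$\Pr(\nu>m)\le\exp\Big(-\tfrac12\big(\sqrt{m/2}-w-1\big)_+^2\Big). \tag{6}$$
Let $R\ge0$ be a random variable with $\Pr(R>t)=e^{-t^2/2}$, so that $\mathbb ER^2=2$. The right side of (6) equals $\Pr(2(w+1+R)^2\ge m)$. Summing over $m\ge0$, we get
$$\bar\nu\le1+2(w+1+\sqrt2)^2\le2(w+3)^2.$$

Now let $T$ be acute, and put $M=\max_{z\in T}gz$. The open positive orthant has measure $2^{-m}=e^{-a^2m/2}$. Thus (4) gives $\Pr(\nu>m)\ge\Pr(M>a\sqrt m)$. Summing over $m\ge0$, we get $\bar\nu\ge\mathbb EM_+^2/a^2\ge w^2/a^2$. $\square$

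Next we show that one extra criterion changes the critical number by $O(1)$, whatever the set $T$. Estimating the effect of one added constraint is the approach of [13–15], where the number of surviving vectors is tracked. We track their Gaussian width instead.

**Lemma 1.** *Let $T'=\{z\in T: gz>0\}$ and $D=\nu(T)-\nu(T')\ge0$, where both critical numbers are computed from the same rows $C_1,C_2,\dots$ Then $\mathbb Ee^{D/20}\le K_0$ for an absolute constant $K_0$.*

*Proof.* Fix an integer $l\ge2$ and put $s=(\sqrt{l/2}-1)/2$. Let $\sigma$ be the least $k\ge0$ such that $T_k=\emptyset$ or $w(T_k)\le s$. This is a stopping time and $\sigma\le\nu$, so the rows after $C_\sigma$ are again independent Gaussian rows. Applying (6) to $T_\sigma$, when this set is non-empty, gives
$$\Pr(\nu(T)>\sigma+l)\le e^{-s^2/2}.$$

If $\sigma\ge1$, then $T_{\sigma-1}$ is non-empty and has width greater than $s$. This set is determined by the rows $C_i$, which are independent of $g$. By (A), with conditional probability at least $1-e^{-s^2/2}$ it contains a vector $z$ with $gz>0$. In that case $T'_{\sigma-1}\ne\emptyset$, that is, $\nu(T')\ge\sigma$. For $\sigma=0$ the last inequality is obvious. Hence
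$$\Pr(D>l)\le2e^{-s^2/2}=2\exp\big(-(\sqrt{l/2}-1)^2/8\big).$$
This bound does not depend on $T$, and its exponent is asymptotic to $-l/16$. The lemma follows. $\square$

**Theorem 2.** *There is an absolute constant $c>0$ such that for every $T$ and every $t>0$*
$$\Pr(|\nu-\bar\nu|\ge t)\le2\exp\Big(-\frac{ct^2}{\bar\nu+t}\Big).$$
*In particular, $\operatorname{Var}\nu=O(\bar\nu)=O(w^2+1)$, with absolute constants.*

*Proof.* For $S\subseteq T$ put $f(S)=\mathbb E\nu(S)$. Let $\mathcal F_k$ be the $\sigma$-field generated by $C_1,\dots,C_k$. Then
$$M_k=\mathbb E(\nu\mid\mathcal F_k)=\min\{k,\nu\}+f(T_k)$$
is a martingale with $M_0=\bar\nu$. Its $k$-th increment vanishes if $\nu<k$.

On the event $\{\nu\ge k\}\in\mathcal F_{k-1}$ the increment equals $1-\Delta_k$, where $\Delta_k=f(T_{k-1})-f(T_k)\ge0$. Given $\mathcal F_{k-1}$, the variable $\Delta_k$ has the law of $\mathbb E(D\mid g)$, where $D$ is the variable of Lemma 1 for the set $T_{k-1}$. By Jensen's inequality,
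$$\mathbb E(e^{\Delta_k/20}\mid\mathcal F_{k-1})\le K_0.$$
The increment has conditional mean zero, and $e^v\le1+v+v^2e^{|v|}/2$. So there is an absolute constant $K_1\ge20$ such that, on $\{\nu\ge k\}$,
$$\mathbb E\big(e^{\lambda(M_k-M_{k-1})}\mid\mathcal F_{k-1}\big)\le e^{K_1\lambda^2},\qquad|\lambda|\le1/40 .$$
Thus $\exp(\lambda(M_k-\bar\nu)-K_1\lambda^2\min\{k,\nu\})$ is a supermartingale. By Fatou's lemma,
$$\mathbb E\exp\big(\lambda(\nu-\bar\nu)-K_1\lambda^2\nu\big)\le1,\qquad|\lambda|\le1/40. \tag{7}$$

Take $\lambda=t/(2K_1(\bar\nu+t))$. Then $\lambda\le1/40$, and the exponent in (7) increases with $\nu$. For $\nu\ge\bar\nu+t$ it is at least
$$\lambda t-K_1\lambda^2(\bar\nu+t)=\frac{t^2}{4K_1(\bar\nu+t)}.$$
With $-\lambda$ in place of $\lambda$, the same lower bound holds for $\nu\le\bar\nu-t$. Markov's inequality proves the tail bound with $c=1/(4K_1)$. The variance bound follows by integration, since $\bar\nu\ge1$. $\square$

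The stability radius is governed by the set $T(X)$, to which (4) does not apply. We now show that the lower bound of Theorem 1 remains true asymptotically for all sets.

**Theorem 3.** *For every $\varepsilon>0$ there is $w_0(\varepsilon)$ such that every finite set $T$ of unit vectors, in any dimension, with $w\ge w_0(\varepsilon)$ satisfies*
$$\bar\nu\ge(1-\varepsilon)\frac{w^2}{2\ln2}.$$

The proof uses two lemmas. The first constructs a smooth maximum in which vectors forming a markedly obtuse angle hardly interact. Subscripts of $\Psi$ denote partial derivatives.

**Lemma 2.** *Let $\theta\in(0,1)$, and let $w$ be large enough in terms of $\theta$ only. Then there is a function $\Psi\in C^2(\mathbf R^T)$ with bounded first and second derivatives such that at every point $y\in\mathbf R^T$:*

(i) $0\le\Psi(y)-\max_zy_z\le\theta w$;

(ii) $\Psi_z\ge0$, $\sum_z\Psi_z=1$, *and* $\Psi_{zz'}\le0$ *for* $z\ne z'$;

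(iii) *the sum of $|\Psi_{zz'}|$ over the ordered pairs with $\langle z,z'\rangle<-\theta/2$ is at most $\theta w$.*

*Proof.* Choose a maximal subset $\{z_1,\dots,z_J\}\subseteq T$ with mutual distances at least $\theta/8$. Partition $T$ into sets $S_j\ni z_j$ lying within distance $\theta/8$ of $z_j$. By (A), $\ln J\le K_\theta w^2$, where $K_\theta\ge1$ depends only on $\theta$. Put
$$\beta=2K_\theta w/\theta,\qquad\lambda=\max\{\beta,\ln|T|\},\qquad\varepsilon_1=\theta^2/(4K_\theta).$$
Let $\eta$ and $V$ be given by (D) for $\varepsilon_1$. Define
$$f_j(y)=\frac1\lambda\ln\sum_{z\in S_j}e^{\lambda y_z},\qquad\Psi(y)=\frac1\beta\,\mathbb E\ln\sum_{j=1}^Je^{\beta f_j(y)+\eta(z_j)} .$$

Since $\mathbb E\eta(z_j)=0$, we have $\Psi\ge\max_jf_j\ge\max_zy_z$. Also $f_j\le\max_zy_z+1$ and $\mathbb Ee^{\eta(z_j)}\le e^{V/2}$. By Jensen's inequality,
$$\Psi(y)\le\max_zy_z+1+\frac{\ln J+V/2}{\beta}\le\max_zy_z+1+\frac{\theta w}2+\frac V{2\beta}.$$
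This gives (i) for large $w$.

Let $G_1,\dots,G_J$ be the random weights with sum 1 that are proportional to $e^{\beta f_j(y)+\eta(z_j)}$. For $z\in S_j$ put $\omega_z=\partial f_j/\partial y_z$. These numbers are positive and have sum 1 over each $S_j$. For distinct $z\in S_j$ and $z'\in S_l$, differentiation gives
$$\Psi_z=\omega_z\,\mathbb EG_j,\qquad
\Psi_{zz'}=\begin{cases}-\beta\,\omega_z\omega_{z'}\,\mathbb E\,G_jG_l&\text{if }j\ne l,\\[2pt]
\omega_z\omega_{z'}\,\mathbb E\,G_j\big(\beta(1-G_j)-\lambda\big)&\text{if }j=l.\end{cases}$$
As $\lambda\ge\beta$, this proves (ii). Since $\Psi_{zz}=-\sum_{z'\ne z}\Psi_{zz'}$, all first and second derivatives are bounded.

If $z\in S_j$, $z'\in S_l$ and $\langle z,z'\rangle<-\theta/2$, then $\langle z_j,z_l\rangle<-\theta/4\le-\varepsilon_1$. In particular, $j\ne l$. Apply (D) to the measure $\pi$ on $\{z_1,\dots,z_J\}$ with weights proportional to $e^{\beta f_j(y)}$. The sum in (iii) is at most
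$$\beta\,\mathbb E\sum_{\langle z_j,z_l\rangle\le-\varepsilon_1}G_jG_l\le\beta\varepsilon_1\le\theta w.\qquad\square$$

The second lemma is an approximate form of (4) for arbitrary $T$. The function $u$ in its proof and the bound on its gradient come from Bakry and Ledoux [21], and were used for noise stability in [17, 22]. Using the positivity principle to correct a sign in an interpolation is Talagrand's idea from the theory of spin glasses (see [18]).

**Lemma 3.** *Let $\theta\in(0,1)$, and let $w$ be large enough in terms of $\theta$ only. Then for every $m$ and every closed convex set $A\subset\mathbf R^m$ with $e^{-w^2/2}\le\gamma(A)<1$,*
$$\mathbb E\min_{z\in T}\operatorname{dist}\big(\sqrt{1-\theta}\,Cz,\,A\big)\le6\sqrt\theta\,w .$$

*Proof.* Assume that Lemma 2 applies and that $w\ge\theta^{-2}$. For $t\in[0,1-\theta]$ write $s=1-t$. Let $\xi$ be a standard Gaussian vector in $\mathbf R^m$, and define the smooth functions
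$$H(t,v)=\Pr(v+\sqrt s\,\xi\in A),\qquad u(t,v)=\sqrt s\,\Phi^{-1}(H(t,v)),\qquad v\in\mathbf R^m .$$
Substituting $H=\Phi(u/\sqrt s)$ in the equation $\partial_tH+\frac12\Delta H=0$ gives
$$\partial_tu+\tfrac12\Delta u=-\frac u{2s}\big(1-\|\nabla u\|_2^2\big). \tag{8}$$
We also have
$$\|\nabla u\|_2\le1,\qquad\operatorname{dist}(v,A)\le u(t,v)_- . \tag{9}$$
For the first inequality, note that the derivative of $H$ in a unit direction $e$ equals $s^{-1/2}\,\mathbb E[\langle\xi,e\rangle\mathbf 1_A(v+\sqrt s\,\xi)]$. Among events of probability $H$, this expectation is largest for a half-space, where it equals $\Phi'(\Phi^{-1}(H))$. For the second inequality, let $d=\operatorname{dist}(v,A)>0$. Then $A$ lies in a half-space at distance $d$ from $v$, so $H\le\Phi(-d/\sqrt s)$.

Let $B_t$ be an $m\times n$ matrix of independent standard Brownian motions. Let $g_0$ be a standard normal variable, with $B$, $g$, $g_0$ independent. Put $\zeta_z=\sqrt{1-\theta}\,gz+\sqrt\theta\,g_0$. The covariance of this process is $\kappa_{zz'}=(1-\theta)\langle z,z'\rangle+\theta$, and
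$$\kappa_{zz'}\ge|\langle z,z'\rangle|\quad\text{whenever}\quad\langle z,z'\rangle\ge-\theta/2. \tag{10}$$
We interpolate by means of
$$Y_z(t)=u(t,B_tz)+\sqrt s\,\zeta_z,\qquad b_z=\nabla u(t,B_tz),\qquad F(t)=\mathbb E\,\Psi(Y(t)).$$
Each $B_tz$ is a standard Brownian motion in $\mathbf R^m$. By Itô's formula and (8),
$$dY_z=\langle b_z,dB_t\,z\rangle-\Big(\frac{Y_z}{2s}\big(1-\|b_z\|_2^2\big)+\frac{\|b_z\|_2^2\,\zeta_z}{2\sqrt s}\Big)dt,$$
and the covariation of $Y_z$ and $Y_{z'}$ is $\langle b_z,b_{z'}\rangle\langle z,z'\rangle\,dt$.

Apply Itô's formula to $\Psi(Y(t))$ and take expectations. This is justified because $b_z$ and the derivatives of $\Psi$ are bounded, and $u$ grows at most linearly in $v$, uniformly for $t\le1-\theta$. Gaussian integration by parts in $\zeta$, with $B$ fixed, gives
$$\mathbb E\big[\|b_z\|_2^2\,\zeta_z\Psi_z\big]=\sqrt s\sum_{z'}\kappa_{zz'}\,\mathbb E\big[\|b_z\|_2^2\,\Psi_{zz'}\big].$$
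After symmetrizing in $z$ and $z'$ we obtain
$$F'(t)=-\frac1{2s}\,\mathbb E\sum_z\Psi_zY_z\big(1-\|b_z\|_2^2\big)+\frac12\,\mathbb E\sum_{z,z'}\Psi_{zz'}Q_{zz'}, \tag{11}$$
where
$$Q_{zz'}=\langle b_z,b_{z'}\rangle\langle z,z'\rangle-\kappa_{zz'}\frac{\|b_z\|_2^2+\|b_{z'}\|_2^2}2 .$$

We have $Q_{zz}=0$ and $|Q_{zz'}|\le2$. By (10), $Q_{zz'}\le0$ whenever $\langle z,z'\rangle\ge-\theta/2$. So, by (ii) and (iii), the second term of (11) is at least $-\theta w$.

By (ii) and (9), the sum in the first term of (11) is at most $Z_+$, where $Z=\max_zY_z(t)$. Write $B_t=\sqrt t\,G$ with a standard Gaussian matrix $G$. Since $t+s=1$, the variable $Z$ is a 1-Lipschitz function of $(G,g,g_0)$. By (A) and (i),
$$\mathbb EZ_+\le(\mathbb EZ)_++1\le F(t)_++1.$$
Consequently,
$$F'(t)\ge-\frac1{2\theta}-\theta w\ge-2\theta w\qquad\text{whenever }F(t)\le0. \tag{12}$$

By (3), $u(0,0)=\Phi^{-1}(\gamma(A))\ge-w$. Hence $F(0)\ge-w+\sqrt{1-\theta}\,w\ge-\theta w$. Integrate (12) from the last time at which $F\ge0$, or from 0 if there is no such time. This gives $F(1-\theta)\ge-3\theta w$.

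Finally, put $U=\max_zu(1-\theta,B_{1-\theta}z)$. By (i),
$$F(1-\theta)\le\mathbb EU+\sqrt\theta\,w+\theta w,$$
so $\mathbb EU\ge-5\sqrt\theta\,w$. Since $\operatorname{Var}U\le1$, we get $\mathbb EU_-\le5\sqrt\theta\,w+1\le6\sqrt\theta\,w$. By (9), $\min_z\operatorname{dist}(B_{1-\theta}z,A)\le U_-$. As $B_{1-\theta}$ has the law of $\sqrt{1-\theta}\,C$, the lemma is proved. $\square$

*Proof of Theorem 3.* Lemma 3 will give a vector satisfying almost all of the inequalities $C_iz>0$, and Theorem 2 will show that the remaining ones do not matter.

Fix $\delta\in(0,1/2)$ and put $h=-\ln\Phi(-\delta)$. With $c$ from Theorem 2, choose $\tau\in(0,\delta)$ and then $\theta\in(0,1)$ so that
$$\tau\ln(e/\tau)\le c\delta^2/2,\qquad144\,\theta/\delta^2\le\tau/(4h).$$
Let $w$ be large in terms of $\delta$, and put $m=\lfloor w^2/(2h)\rfloor\ge w^2/(4h)$.

The set $A=[\delta,\infty)^m$ has measure $e^{-hm}\ge e^{-w^2/2}$. By Lemma 3 and Markov's inequality, with probability at least $1/2$ there is $z\in T$ with
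$$\operatorname{dist}\big(\sqrt{1-\theta}\,Cz,A\big)^2\le144\,\theta w^2\le\delta^2\tau m .$$
Every index $i$ with $C_iz\le0$ contributes at least $\delta^2$ to the left side. So there are at most $l=\lfloor\tau m\rfloor$ such indices. A union bound over the sets of $m-l$ rows gives
$$\tfrac12\le\binom ml\Pr(\nu>m-l)\le e^{c\delta^2m/2}\,\Pr\big(\nu>(1-\delta)m\big).$$

If $\bar\nu\le(1-2\delta)m$, then Theorem 2 with $t=\delta m$ bounds the last probability by $2e^{-c\delta^2m}$. This is impossible for large $m$. Hence $\bar\nu>(1-2\delta)\lfloor w^2/(2h)\rfloor$ for all sufficiently large $w$. Since $h\to\ln2$ as $\delta\to0$, the theorem follows. $\square$

## 4 Estimates of the distance to efficiency

The next theorem compares the max–min expression in (1) with the same expression for a single criterion. Put
$$R(x,p)=\max_{y\in X\setminus\{x\}}\frac{\|x-y\|_2}{\|x-y\|_{p'}}.$$
Note that $R(x,p)\le1$ for $p\ge2$.

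**Theorem 4.** *For Gaussian criteria, any $X\subseteq\{0,1\}^n$ with $|X|\ge2$, and any $x\in X$, $m\ge1$ and $p\in[1,\infty]$,*
$$\frac{\mathbb E\mu^1(x,p)}{\sqrt m}-\sqrt{2\ln2}\;R(x,p)\le\mathbb E\mu^m(x,p)\le\frac{\mathbb E\mu^1(x,p)}{\sqrt m}.$$

*Proof.* The minimum of the numbers $C_i(x-y)$ is at most their mean, and $m^{-1/2}\sum_iC_i$ is a standard Gaussian row. This proves the upper bound.

For the lower bound fix $t\ge0$. For $y\ne x$ put
$$z_y=\frac{x-y}{\|x-y\|_2},\qquad t_y=t\,\frac{\|x-y\|_{p'}}{\|x-y\|_2}.$$
Then $\mu^m(x,p)>t$ exactly when $Cz_y\in(t_y,\infty)^m$ for some $y$. By (3), this set has measure at least $e^{-m(t_y+a)^2/2}$. Since $T(x)$ is acute, (4) gives
$$\Pr(\mu^m(x,p)>t)\ge\Pr\big(gz_y>\sqrt m\,(t_y+a)\text{ for some }y\big)\ge\Pr\Big(\frac{\mu^1(x,p)}{\sqrt m}-aR(x,p)>t\Big).$$
It remains to integrate over $t\ge0$. $\square$

By (1), we have $r^m(x,\infty,\infty)=\mu^m(x,\infty)$, so the theorem estimates the mean Chebyshev distance to efficiency from both sides. For $p=2$ and every $q$ it gives
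$$\mathbb E\,r^m(x,2,q)\ge\frac{w(x)}{\sqrt m}-\sqrt{2\ln2}.$$

## 5 Corollaries

Theorems 1 and 2, applied to the acute set $T(x)$, give the threshold for one solution.

**Corollary 1.** *For every $X$ and every $x\in X$,*
$$\frac{w(x)^2}{2\ln2}\le\mathbb E\nu(x)\le2(w(x)+3)^2,\qquad\operatorname{Var}\nu(x)=O(\mathbb E\nu(x)).$$

All three estimates are attainable. Let $e_j$ be the coordinate vectors. For a fixed $k\ge0$, let $X$ consist of $x=0$ and the $N$ vectors $e_1+\dots+e_k+e_{k+j}$, $1\le j\le N$. As $N\to\infty$, we have $w(x)^2\sim2\ln N/(k+1)$.

Given the first $k$ columns of $C$, these $N$ vectors dominate $x$ independently, each with probability $e^{-S_m}$. Here $S_m$ is a sum of $m$ independent copies of $-\ln\Phi(\sqrt k\,\xi)$, with $\xi$ standard normal. Thus
$$\Pr(\nu(x)\le m)=\mathbb E\,(1-e^{-S_m})^N. \tag{13}$$
Put $I_k=-\mathbb E\ln\Phi(\sqrt k\,\xi)$. By (13) and the law of large numbers, $\nu(x)/\ln N\to1/I_k$ in probability. By Theorem 2 the mean has the same asymptotics, so
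$$\frac{\mathbb E\nu(x)}{w(x)^2}\to\frac{k+1}{2I_k}.$$

- For $k=0$ the limit is $1/(2\ln2)$.
- By (3), $I_k\sim k/4$ as $k\to\infty$, so the limit approaches 2.
- For $k=1$ the summands of $S_m$ are standard exponential variables. By (13) and the central limit theorem, $\Pr(\nu(x)\le\ln N+t\sqrt{\ln N})\to\Phi(t)$. So the fluctuations have order $\sqrt{\mathbb E\nu(x)}$.

Theorems 1–3, applied to $T(X)$, together with (2) give the threshold for the stability radius.

**Corollary 2.** *For every $X$ we have $\operatorname{Var}\nu(X)=O(w(X)^2+1)$. For every $\varepsilon\in(0,1)$ there are $w_\varepsilon,c_\varepsilon>0$ with the following property. If $w=w(X)\ge w_\varepsilon$, then with probability at least $1-2e^{-c_\varepsilon w^2}$, for all $p,q\in[1,\infty]$,*
$$\rho^m(p,q)<\infty\ \text{ for all } m\le\frac{(1-\varepsilon)w^2}{2\ln2},\qquad\rho^m(p,q)=\infty\ \text{ for all } m\ge(2+\varepsilon)w^2 .$$

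Above the upper bound, triviality itself survives perturbations. Indeed, $\|C'z\|_2\le\|C'\|_{22}$ for unit vectors $z$. So, by (5), with probability at least $1-e^{-t^2/2}$ we have $P^m(C+C')=X$ for all $C'$ with $\|C'\|_{22}\le\sqrt{m/2}-w(X)-1-t$.

For a wide class of problems the lower bounds meet simple counting bounds, and the thresholds can be found exactly. Consider a sequence of feasible sets $X$ with $L=\ln|X|\to\infty$. Suppose that all solutions in $X$ have the same number $k$ of ones, which may vary along the sequence. Call subsets $Y\subseteq X$ *rich* if
$$\mathbb E\max_{y\in Y}gy\ge(1-o(1))\sqrt{2kL}.$$

**Corollary 3.** (a) *If $X$ is rich, then $\nu(X)/\log_2|X|\to2$ in probability.*

(b) *Let $k=o(L)$ and $x\in X$. If the solutions whose supports are disjoint from the support of $x$ form a rich set, then $\nu(x)/\ln|X|\to1$ in probability.*

*Proof.* (a) The distance between two solutions is at most $\sqrt{2k}$. Taking the solutions at which $g$ is largest and smallest, we get
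$$w(X)\ge\frac{2\,\mathbb E\max_{y\in X}gy}{\sqrt{2k}}\ge(2-o(1))\sqrt L .$$
By Theorems 2 and 3, $\nu(X)\ge(2-o(1))L/\ln2$ with probability tending to 1. On the other hand, a union bound over pairs of solutions gives $\Pr(\nu(X)>m)\le|X|^22^{-m}$.

(b) Fix $\varepsilon\in(0,1)$, and condition on the columns of $C$ in the support of $x$. For a non-empty subset $S$ of this support put
$$\Gamma_S=-\sum_{i\in N_m}\ln\Phi\Big(|S|^{-1/2}\sum_{j\in S}c_{ij}\Big),$$
where $c_{ij}$ are the entries of $C$. Unconditionally, $\Gamma_S$ is a sum of $m$ independent standard exponential variables.

Suppose that a solution $y$ omits exactly the part $S$ of the support of $x$. Then it has $|S|$ ones outside this support, and it dominates $x$ with conditional probability $e^{-\Gamma_S}$. Therefore, for $0<s\le1$,
$$\Pr(\nu(x)>m)\le\sum_S\mathbb E\min\{1,e^{L-\Gamma_S}\}\le2^ke^{sL}(1+s)^{-m}.$$
Choose $s$ so small that $(1+\varepsilon)\ln(1+s)>s$. Since $k=o(L)$, the right side tends to 0 for $m\ge(1+\varepsilon)L$.

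Now let $m=\lfloor(1-\varepsilon)L\rfloor$, let $S$ be the whole support of $x$, and let $Y$ be the rich set in the statement. With probability tending to 1 we have $\Gamma_S\le(1-\varepsilon/2)L$. The set $\{v\in\mathbf R^m: v<Cx/\sqrt k\}$ has measure $e^{-\Gamma_S}$. The vectors $y/\sqrt k$, $y\in Y$, form an acute set, and their images depend only on the remaining columns. By (4), the conditional probability that $x$ is dominated is at least
$$\Pr\Big(\max_{y\in Y}\frac{gy}{\sqrt k}>\sqrt{(2-\varepsilon)L}\Big).$$
This tends to 1 by richness and (A). $\square$

The proof of (a) also shows that the constant $1/(2\ln2)$ in Corollary 2 is attained by every rich sequence $X$. We do not know whether the constant 2 there is attained by a Boolean set $X$.

**Corollary 4.** *Let $X$ be the set of perfect matchings of $K_{N,N}$, of Hamiltonian cycles of $K_N$, or of spanning trees of $K_N$, and let the criteria be Gaussian. Fix $\varepsilon\in(0,1)$ and let $N\to\infty$.*

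(a) *The share $|P^m(C)|/|X|$ tends in probability to 0 if $m\le(1-\varepsilon)N\ln N$, and to 1 if $m\ge(1+\varepsilon)N\ln N$.*

(b) *With probability tending to 1, for all $p,q\in[1,\infty]$ the radius $\rho^m(p,q)$ is finite if $m\le(2-\varepsilon)N\log_2N$, and infinite if $m\ge(2+\varepsilon)N\log_2N$.*

*Proof.* In all three cases $k\sim N$ and $L\sim N\ln N$. Fix a solution $x$; in the case of trees, assume that it is not a star. Using the edge weights $g$, we build greedily a solution that shares no edge with $x$. For assignments, the asymptotics of the unrestricted maximum are known from [23].

*Matchings.* Match each of the first $N-2$ left vertices in turn by its heaviest edge that leads to a free vertex and is not in $x$. One of the two matchings of the remaining four vertices avoids $x$.

*Cycles.* Extend a path repeatedly by the heaviest edge that leads from its end to an unvisited vertex and is not in $x$. Stop when 10 vertices are unvisited. After the edges of $x$ are deleted, these vertices and the two ends of the path span a graph on 12 vertices with minimum degree at least 9. By Ore's theorem on Hamilton-connected graphs, it has a Hamiltonian path between the two ends. This path completes the cycle.

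*Trees.* The tree $x$ contains a path on four vertices. Start with the complement of this path on the same vertices, which is again a path. Order the other vertices so that each has exactly one earlier neighbour in $x$. Join each of them to an earlier vertex by its heaviest edge that is not in $x$.

In each construction, every greedy step takes the maximum of weights that have not been examined before. The numbers of candidates run, up to bounded errors, through $1,\dots,N$, and the expected maximum of $j$ standard normal variables is $(1+o(1))\sqrt{2\ln j}$. The boundedly many other edges change the expected weight by $O(\sqrt{\ln N})$. So the expected weight of the solution is
$$(1+o(1))N\sqrt{2\ln N}\sim\sqrt{2kL},$$
uniformly in $x$.

Thus both parts of Corollary 3 apply, and (b) follows from (2). For (a), note that $\mathbb E|P^m(C)|/|X|$ is the average of $\Pr(\nu(x)\le m)$ over $x\in X$, and that stars form a vanishing share of all trees. Markov's inequality completes the proof. $\square$

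Finally, Theorem 2 applied to $T=\{-1,1\}^n/\sqrt n$, whose width is at most $\sqrt n$, gives a quantitative form of the sharp threshold of [14, 15] in the Gaussian half-space case.

**Corollary 5.** *The capacity of the perceptron with weights $\{-1,1\}^n$, standard Gaussian patterns and zero margin has variance $O(n)$.*
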